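# Block Designs with Asymptotically Optimal Adversarial Threshold for Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient codes built from symmetric block designs, or from duals of block designs, have an approximation error that depends only on the number of stragglers. Kadhe, Koyluoglu and Ramchandran introduced these codes together with the *adversarial threshold* $S^*(\eta)$, the least number of stragglers that erases every copy of some $\eta$ data parts. They showed that symmetric designs maximize an eigenvalue lower bound on this threshold. We ask whether a design can maximize the threshold itself. The projective geometries do not.

We prove that, for every prime power $q$ and every $m\ge5$, there is a symmetric design with the parameters of $PG(m,q)$ whose threshold is asymptotically optimal. As the number of workers $N$ grows, it is within a factor $1-o(1)$ of the best threshold of any code with the same size and load, for all $\eta$ at once. We obtain a finer result for dual designs. For every $\delta>0$ and integer $r\ge2$, there are infinitely many, with load fraction just below $1/r$, for which $N-S^*(\eta)$ is the least possible for all $\eta$, up to a factor $1+o(1)$ and an additive $N^\delta$. Both constructions are randomized, and both keep the closed-form error and decoder of design-based codes.

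## I. Introduction

In distributed gradient descent, a few slow workers can delay every iteration. Gradient coding [1] stores each data part on several workers, so that the server can proceed without these *stragglers*. Approximate gradient codes [2], [3] reduce the required load by accepting an inexact gradient sum.

Kadhe, Koyluoglu and Ramchandran [4] proposed balanced incomplete block designs (BIBDs) for systems whose stragglers follow no known distribution. For symmetric and dual designs, all straggler sets of a given size cause the same squared error. These sets need not erase the same amount of data, and a part whose copies are all lost cannot be used by any decoder. The adversarial threshold of [4] measures this loss. Later work widened the range of parameters [5], [6] and reduced the communication [7].

Proposition 2 of [4] asserts that symmetric BIBDs maximize the threshold among regular connected placements with as many parts as workers. Its proof establishes this for an eigenvalue *lower bound* on the threshold. For the threshold itself the assertion fails, as we show in Section V. The question behind it remains: *can an exact design erase as little data as the best unrestricted placement?*

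In finite geometry this is a question about incidence-free sets [8], [9]. The general tool is a second-moment bound. It lets the number of workers that miss $\eta$ parts decay like $1/\eta$, whereas the averaging limit decays exponentially. For Paley designs, which have load fraction about $1/2$, Weil's estimate bounds this number by $N2^{-\eta}+O(\eta\sqrt N)$ [10]. Passing the square-root term is difficult; see [11] for recent progress on Paley cliques. We know of no earlier symmetric designs with vanishing load fraction and asymptotically optimal threshold.

**Our Contributions:** We answer the question affirmatively, in an asymptotic sense, with two constructions.

- For every prime power $q$ and $m\ge5$, we construct a symmetric BIBD with the parameters of $PG(m,q)$ and asymptotically optimal threshold (Theorem 1 and Corollary 1). Its load can be as small as about $N^{4/5}$. As $q\to\infty$, a fixed fraction $p$ of stragglers erases at most $(1+o(1))\,q\ln\frac1{1-p}$ parts. The second-moment guarantee is about $q\frac p{1-p}$.
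- We construct dual designs that follow the optimal exponential law until only $N^\delta$ workers remain, for any fixed $\delta>0$ (Theorem 2 and Corollary 2). Here $N$ ranges over suitable prime powers, and the load fraction is about $1/r$, where $r$ may be as large as a small power of $N$.

Both ways of producing designs have precedents. Replacing a substructure of a projective geometry while keeping its parameters is the idea behind [12] and [13]. Cameron and Stark [14] used random permutations in a related construction to obtain pseudorandom strongly regular graphs. Our second construction uses unions of semiprimitive cyclotomic classes [15], [16], whose cliques were studied in [17]. Its analysis treats Frobenius conjugates as independent variables, as for norm graphs [18]. Our contribution is the analysis of the threshold.

## II. Framework

**Notation:** We write $[r]=\{1,\dots,r\}$, and $\mathbb F_q$ for the field with $q$ elements.

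### A. Gradient Coding

An $(N,K,L,R)$-GC is a matrix $\mathbf E\in\mathbb R^{K\times N}$. Worker $j$ *holds* part $i$ if $\mathbf E_{ij}\ne0$. Every worker holds at most $L$ parts, and every part is held by at least $R$ workers. We call $L$ the load and $L/K$ the load fraction. If the workers in $\mathcal F$ respond, the approximation error is
$$\mathrm{err}_{\mathcal F}(\mathbf E)=\min_{\mathbf v}\|\mathbf E_{\mathcal F}\mathbf v-\mathbf 1_K\|_2^2 .$$

### B. Adversarial Threshold

For a set $\mathcal T$ of parts, let $\mathcal N(\mathcal T)$ be the set of workers that hold some part in $\mathcal T$. The other workers *miss* $\mathcal T$. The set $\mathcal T$ is *erased* if all of $\mathcal N(\mathcal T)$ straggles.

**Definition 1** (cf. [4]). For $1\le\eta\le K$, let
$$S^*(\eta)=\min_{|\mathcal T|=\eta}|\mathcal N(\mathcal T)|,\qquad U(\eta)=N-S^*(\eta).$$

Thus $U(\eta)$ is the largest number of workers that miss a common set of $\eta$ parts. It is nonincreasing in $\eta$.

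## III. Preliminaries on Block Designs

A $(v,k,\lambda)$-BIBD is a family of $k$-subsets, called blocks, of a set of $v$ points, in which every two points lie in exactly $\lambda$ blocks. It is *symmetric* if it has $v$ blocks. In that case every two blocks share $\lambda$ points.

A symmetric BIBD gives a code whose parts are the points and whose workers are the blocks. The *dual* of any BIBD gives a code whose parts are the blocks and whose workers are the points. In both cases $\mathbf E$ is binary and every two workers share $\lambda$ parts. By [4, Theorems 1 and 2], a constant decoding vector is then optimal, and every set of $S<N$ stragglers gives
$$\mathrm{err}_{\mathcal F}(\mathbf E)=K-\frac{L^2(N-S)}{L+\lambda(N-S-1)}. \tag{1}$$

For a symmetric BIBD, the second-moment bound [9, Lemma 3.2] is
$$S^*(\eta)\ge\frac{L^2\eta}{L+\lambda(\eta-1)}. \tag{2}$$

The points and hyperplanes of the projective geometry $PG(m,q)$ form a symmetric BIBD with
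$$N=K=\frac{q^{m+1}-1}{q-1},\qquad L=R=\frac{q^m-1}{q-1},\qquad\lambda=\frac{q^{m-1}-1}{q-1}. \tag{3}$$
Both $L/K$ and $\lambda/L$ are less than $1/q$.

## IV. Gradient Codes Using Randomized Designs

### A. Codes Using Symmetric BIBDs

Let $m\ge5$, $a=\lfloor(m+1)/2\rfloor$ and $b=m+1-a$. Identify $\mathbb F_q^{m+1}$ with $\mathbb F_q^a\times\mathbb F_{q^b}$. Fix a surjective $\mathbb F_q$-linear map $\ell:\mathbb F_{q^b}\to\mathbb F_q^a$, and for $y\in\mathbb F_{q^b}$ put
$$f_y(\alpha,\beta)=\alpha+\ell(y\beta).$$
The map $f_y$ sends each point of $PG(m,q)$ either to $0$ or to a point of $\Pi=PG(a-1,q)$.

Consider a hyperplane $u(\alpha)+w(\beta)=0$ with $u\ne0$. Since $u\circ\ell$ is a nonzero functional on $\mathbb F_{q^b}$, exactly one $y$ satisfies $w(\beta)=u(\ell(y\beta))$ for all $\beta$. The hyperplane is therefore $f_y^{-1}(H)$ for a unique $y$ and a unique hyperplane $H$ of $\Pi$.

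**Construction 1.** For each $y\in\mathbb F_{q^b}$, choose a permutation $\sigma_y$ of the points of $\Pi$. Replace each hyperplane $f_y^{-1}(H)$ by the block
$$B_{y,H}=\{P:\ f_y(P)=0\ \text{ or }\ \sigma_y(f_y(P))\in H\}.$$
Keep the remaining $(q^b-1)/(q-1)$ hyperplanes as blocks.

**Theorem 1.** *Let $q$ be a prime power, let $m\ge5$, and put $\varepsilon=3q^{1-a/2}\ln N$.*

1. *For every choice of permutations, Construction 1 gives a symmetric BIBD with parameters (3).*
2. *If the permutations are independent and uniform, then with probability at least $1-2/N$,*
$$U(\eta)\le N\Big((1-1/q)^{\eta/2}+\varepsilon\Big)^2\qquad\text{for all }1\le\eta\le N. \tag{4}$$

*Proof (Sketch).* The design equations see only whether two points have the same image under $f_y$, and a permutation preserves this. A small set of points is mapped almost injectively by most $f_y$, and $\sigma_y$ makes its image uniformly random. There are enough independent permutations for a union bound over all sets. The full argument is in Appendix A. ∎

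**Remark 1.** Since $a\ge3$ and $N<q^{2a+1}$, we have $\varepsilon\le3N^{-1/14}\ln N$. Hence $\varepsilon\to0$ as $N\to\infty$, however $q$ and $m\ge5$ vary.

**Remark 2.** For fixed $q$, the term $\varepsilon^2N$ in (4) is $O(\sqrt N\ln^2N)$. A term of order $\sqrt N$ is unavoidable in Construction 1, because the $q^b$ points with a given nonzero image under $f_y$ are missed by at least $q^{a-1}$ blocks. The next construction goes below this level.

### B. Codes Using Dual Designs

Let $n\ge4$ be a power of two, let $Q$ be a prime power, and put $N=Q^n$. Let $G\subset\mathbb F_N^*$ be the subgroup of order $Q+1$. The map
$$\phi(z)=z^{-(N-1)/(Q+1)}=\prod_{j=0}^{n-1}\big(z^{Q^j}\big)^{(-1)^j} \tag{5}$$
is a homomorphism from $\mathbb F_N^*$ onto $G$. For a divisor $r\ge2$ of $Q+1$, call a labeling $\omega:G\to[r]$ *balanced* if it takes every value equally often.

**Construction 2.** Fix a balanced labeling $\omega$. The workers are the elements $x\in\mathbb F_N$, and the parts are the pairs $(y,i)\in\mathbb F_N\times[r]$. Worker $x$ holds $(y,i)$, with coefficient $1$, if $x\ne y$ and $\omega(\phi(x-y))=i$.

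**Theorem 2.** *Fix a power of two $n\ge4$, and put $c=1/(16n^6)$.*

1. *For every balanced labeling, Construction 2 gives the dual of an $(N,R,R-1)$-BIBD, where $R=(N-1)/r$. It is an $(N,\,rN,\,N-1,\,R)$-GC.*
2. *Suppose that $Q$ is sufficiently large in terms of $n$, that $r\mid Q+1$, and that $2\le r\le N^c$. Then some balanced labeling gives*
$$U(\eta)\le(1+4N^{-c})\,N(1-1/r)^\eta+N^{2/n}\qquad\text{for all }1\le\eta\le rN. \tag{6}$$

*Proof (Sketch).* Part 1 follows from the semiprimitive Gauss sums (Appendix B). For part 2, choose the labels at random. A worker $x$ is more likely to miss a set of parts when many of the values $\phi(x-y)$ coincide. In Appendix C we show that, apart from boundedly many $y$, coincidences of multiplicity greater than $h$ occur for only about $N^{1/(2h)}$ workers. This saving offsets the increased probability. A high-moment estimate completes the proof in Appendix D. ∎

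**Remark 3.** For fixed $r$, Dirichlet's theorem supplies infinitely many primes $Q\equiv-1\pmod r$. For a polynomially small load fraction, take $Q=P^t$ and $r=P+1$, where $t>16n^5$ is a fixed odd integer and $P$ is a large prime.

By (1), both constructions have the same error and decoder as any other design with their parameters. They improve the amount of data that survives, and leave the squared error unchanged.

## V. Comparison with the Geometric Codes

**Proposition 1.** *The code from the points and hyperplanes of $PG(m,q)$, $m\ge2$, satisfies the following.*

1. *$U(q^j)\ge q^{m-j}$ for $1\le j\le m$.*
2. *$S^*(q+1)\le(\tfrac12+o(1))N$ as $q\to\infty$.*
3. *For fixed $j\ge1$, $S^*((2^j-1)q)\le(1-2^{-j}+o(1))N$ as $q\to\infty$ through powers of two.*

*Proof.* For part 1, remove a $(j-1)$-flat from a $j$-flat. The remaining $q^j$ points are missed by the $q^{m-j}$ hyperplanes that contain the smaller flat but not the larger.

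For the other parts, fix a plane. Each of its lines is its intersection with exactly $q^{m-2}$ hyperplanes, and $N=(1+o(1))q^m$. A conic has $q+1$ points and is disjoint from $q(q-1)/2$ lines, which gives part 2.

For even $q>2^j$, Denniston [19] constructed $(2^j-1)q+2^j$ points that meet every line of the plane in $0$ or $2^j$ points. Counting incidences shows that $(1-2^{-j}+o(1))q^2$ lines meet this set. This gives part 3. ∎

For $m\ge5$ and $q\to\infty$, Theorem 1 gives $S^*(q+1)\ge(1-1/e-o(1))N$ with the same parameters. So the projective geometry does not maximize the threshold. Part 3 asymptotically attains (2), so at those sizes the geometry is as bad as a symmetric design can be. Table I shows the resulting gap.

**Table I.** Largest number of erased parts divided by $q$, in the limit $q\to\infty$ through powers of two, with $m\ge5$.

| Fraction of stragglers | $1/2$ | $3/4$ | $7/8$ | $1-2^{-j}$ |
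|---|---|---|---|---|
| $PG(m,q)$ | 1 | 3 | 7 | $2^j-1$ |
| Construction 1 | 0.69 | 1.39 | 2.08 | $j\ln2$ |

The fractions in the table are understood up to an additive $o(1)$.

## VI. Optimality Against Adversarial Straggling

We now compare the two constructions with arbitrary codes, which need not be binary, regular or connected. The limit comes from averaging.

**Proposition 2.** *Let $r\ge2$. Every code with load $L\le K/r$ satisfies*
$$U(\eta)\ge N(1-1/r)^\eta-Nr^2/K\qquad\text{for all }1\le\eta\le K.$$

*Proof.* Write $z_+=\max(z,0)$. A given worker misses a uniformly random set of $\eta$ parts with probability at least
$$\prod_{i=0}^{\eta-1}\frac{(K-K/r-i)_+}{K}\ \ge\ (1-1/r)^\eta\prod_{i=0}^{\eta-1}\Big(1-\frac{2i}K\Big)_+\ \ge\ (1-1/r)^\eta\Big(1-\frac{\eta^2}K\Big).$$
Sum over the workers and use $\eta^2e^{-\eta/r}\le r^2$. ∎

**Corollary 1.** *Let $m\ge5$, and consider a symmetric BIBD with parameters (3) that satisfies (4). For every code $\mathbf E'$ with the same $N$ and $K$ and load at most $L$,*
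$$S^*(\eta)\ge(1-8\sqrt\varepsilon)\,S^*_{\mathbf E'}(\eta)\qquad\text{for all }\eta .$$

*Proof.* We may assume $\varepsilon\le1/64$. First let $\eta\le q\sqrt\varepsilon$. Inclusion–exclusion gives
$$S^*(\eta)\ge\eta L-\lambda\binom\eta2\ge(1-\sqrt\varepsilon)\eta L.$$
The $\eta$ least replicated parts of $\mathbf E'$ give $S^*_{\mathbf E'}(\eta)\le\eta L$.

Now let $\eta>q\sqrt\varepsilon$, and put $\gamma=1-(1-1/q)^\eta\ge\sqrt\varepsilon/2$. By (4), $S^*(\eta)\ge(\gamma-3\varepsilon)N$. By Proposition 2 and $q^2/N\le\varepsilon$, we have $S^*_{\mathbf E'}(\eta)\le(\gamma+\varepsilon)N$. Finally,
$$\frac{\gamma-3\varepsilon}{\gamma+\varepsilon}\ge1-\frac{4\varepsilon}\gamma\ge1-8\sqrt\varepsilon.\qquad∎$$

**Corollary 2.** *Consider a code given by part 2 of Theorem 2. For every code $\mathbf E'$ with the same $N$ and $K$ and load at most $N-1$,*
$$U(\eta)\le(1+4N^{-c})\,U_{\mathbf E'}(\eta)+2N^{2/n}\qquad\text{for all }\eta .$$

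*Proof.* Proposition 2 gives $N(1-1/r)^\eta\le U_{\mathbf E'}(\eta)+r$. Substitute this in (6), and use $(1+4N^{-c})r\le3r\le N^{2/n}$. ∎

Taking $n>2/\delta$ gives the statement in the abstract.

**Remark 4.** Our results are asymptotic, and we do not give explicit permutations or labelings. Theorem 1 leaves the dimensions $m\le4$ open. In particular, we do not know whether projective planes can have asymptotically optimal threshold.

## Appendix A: Proof of Theorem 1

**Part 1.** Every point of $\Pi$ has $q^b$ preimages under $f_y$. So $|B_{y,H}|$ does not depend on $\sigma_y$.

Fix $y$ and a set of one or two points of $PG(m,q)$. The number of $H$ for which $B_{y,H}$ contains this set depends only on the number of distinct nonzero images of the set under $f_y$. This holds because the points and hyperplanes of $\Pi$ form a design. The number is therefore also independent of $\sigma_y$. Identity permutations give $PG(m,q)$, which proves part 1.

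**Part 2.** Let $v=(q^a-1)/(q-1)$, and fix a set $\mathcal T$ of $\eta$ points. Let $X_y$ be the fraction of the $v$ blocks $B_{y,H}$ that miss $\mathcal T$. The variables $X_y\in[0,1]$ are independent. Let $\kappa_y$ be the number of pairs in $\mathcal T$ that $f_y$ sends to the same point of $\Pi$.

If $f_y$ sends a point of $\mathcal T$ to $0$, then $X_y=0$. Otherwise $\sigma_y(f_y(\mathcal T))$ is a uniform subset of $\Pi$ of a fixed size $\nu$, where $\eta-\kappa_y\le\nu\le\eta$. The fraction of $\Pi$ outside a hyperplane is $\theta=1-1/q+1/(qv)$, and $qv\ge q^a$. Hence
$$\mathbb E X_y\le\theta^\nu\le\theta^\eta+(\eta-\nu)(1-\theta)\le(1-1/q)^\eta+\eta q^{-a}+\kappa_y/q .$$

A nonzero vector $(\alpha,\beta)$ lies in the kernel of $f_y$ for no $y$ if $\beta=0$, and for a fraction $q^{-a}$ of all $y$ otherwise. Two points have the same image in $\Pi$ only if the kernel contains one of the $q-1$ other points on their line. So the average of $\kappa_y$ is at most $\binom\eta2(q-1)q^{-a}$, and
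$$\sum_y\mathbb EX_y\le\mu:=q^b\big((1-1/q)^\eta+\eta^2q^{-a}\big).$$

Bernstein's inequality gives
$$\Pr\Big[\sum_yX_y>(\sqrt\mu+\sqrt t)^2\Big]\le e^{-t}.$$
Take $t=2\eta\ln N$. The probability that this bound fails for some nonempty $\mathcal T$ is at most
$$\sum_{\eta\ge1}\binom N\eta N^{-2\eta}\le e^{1/N}-1\le2/N .$$

Outside this event,
$$U(\eta)\le v(\sqrt\mu+\sqrt t)^2+\frac{q^b-1}{q-1}.$$
We have $vq^b\le N$, and both $v$ and $(q^b-1)/(q-1)$ are at most $Nq^{-a}$. Therefore
$$\sqrt{U(\eta)/N}\le(1-1/q)^{\eta/2}+q^{-a/2}\big(\eta+\sqrt{2\eta\ln N}+1\big).$$

Put $\tau=\lceil q\ln N\rceil$. For $\eta\le\tau$ the last bracket is at most $2\tau+1$. For $\eta>\tau$, use $U(\eta)\le U(\tau)$ and $(1-1/q)^{\tau/2}\le N^{-1/2}\le q^{-a/2}$. Since $2\tau+2\le3q\ln N$, we obtain (4) in both cases. ∎

## Appendix B: Proof of Theorem 2, Part 1

Let $\psi$ be the canonical additive character of $\mathbb F_N$. A nontrivial multiplicative character of order dividing $Q+1$ is the lift of such a character of $\mathbb F_{Q^2}$. There its Gauss sum is $\pm Q$ by Stickelberger's theorem [20, Theorem 5.16]. By the Davenport–Hasse theorem [20, Theorem 5.14], its Gauss sum over $\mathbb F_N$ is
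$$(-1)^{n/2-1}(\pm Q)^{n/2}=-\sqrt N,$$
because $n/2$ is even. The trivial character has Gauss sum $-1$. Orthogonality of characters now gives, for $\zeta\in G$ and $u\ne0$,
$$\sum_{z:\,\phi(z)=\zeta}\psi(uz)=\frac{\sqrt N-1}{Q+1}-\sqrt N\cdot\mathbf 1[\zeta\phi(u)=1].$$

Let $\mathcal D_i=\{z\ne0:\omega(\phi(z))=i\}$, a set of size $R$. Its Fourier coefficient at $u\ne0$ is
$$\widehat{\mathcal D}_i(u)=\frac{\sqrt N-1}r-\sqrt N\cdot\mathbf 1[\omega(\phi(u)^{-1})=i].$$
Exactly one $i$ makes the indicator nonzero. So $\sum_i|\widehat{\mathcal D}_i(u)|^2$ is the same for all $u\ne0$.

By Fourier inversion, $\sum_i|\mathcal D_i\cap(\mathcal D_i+z)|$ has the same value $\lambda$ for all $z\ne0$. This is the number of parts shared by two workers with difference $z$. Summing over $z\ne0$ gives $\lambda(N-1)=rR(R-1)$, so $\lambda=R-1$. Each worker $x$ holds exactly one part for each $y\ne x$, so the load is $N-1$. ∎

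## Appendix C: Coincidences Among Cyclotomic Classes

Let $\mathbb K$ be the algebraic closure of $\mathbb F_N$, and put
$$D=2n^2,\qquad s=8n^5 .$$
For $x\in\mathbb F_N$, write $x_j=x^{Q^j}$ with indices modulo $n$, and put $\iota(x)=(x_0,\dots,x_{n-1})\in\mathbb K^n$. If $x\ne x'$, then $\iota(x)$ and $\iota(x')$ differ in every coordinate. For $y\in\mathbb F_N$ define
$$\Phi_y^+=\prod_{j\text{ even}}(X_j-y_j),\qquad\Phi_y^-=\prod_{j\text{ odd}}(X_j-y_j),\qquad\Phi_y=\Phi_y^+/\Phi_y^- .$$
By (5), $\Phi_y(\iota(x))=\phi(x-y)$ for $x\ne y$.

We use three standard facts.

**(F1)** (Bézout.) Let $Z$ be an irreducible affine variety of degree $d$, and let $f$ be a polynomial of degree $e$ that does not vanish identically on $Z$. The components of $Z\cap\{f=0\}$ have dimension $\dim Z-1$ and total degree at most $de$.

**(F2)** Every finite subset of an irreducible variety of positive dimension over $\mathbb K$ lies on an irreducible curve in that variety [21, Corollary 1.9].

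**(F3)** Let $g\mid n$. The vectors of conjugates over $\mathbb F_{Q^g}$ of the elements of $\mathbb F_N$ form the image of $\mathbb F_{Q^g}^{n/g}$ under an invertible $\mathbb K$-linear map.

By (F3) and the Schwartz–Zippel lemma, a nonzero polynomial of degree $e$ vanishes at no more than $eQ^{n-1}$ points $\iota(x)$. Also, an irreducible curve of degree $e$ contains at most $eQ^g$ of the vectors in (F3). To see this, undo the linear map and apply (F1) to each value of a nonconstant coordinate.

**Lemma 1.** *Let $F\ne0$ be a polynomial in two variables over $\mathbb K$, of degree at most $D$ in each. For $0<j<n$, at most $(2D)^nQ^{\gcd(j,n)}$ elements $x\in\mathbb F_N$ satisfy $F(x_0,x_j)=0$.*

*Proof.* Put $g=\gcd(j,n)$ and $n'=n/g$. The conjugates of $x$ over $\mathbb F_{Q^g}$ are $x_0,x_j,\dots,x_{(n'-1)j}$. Raising the equation to the power $Q^{ij}$ gives
$$F_i(x_{ij},x_{(i+1)j})=0\qquad(0\le i\le n'-2),$$
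where each $F_i$ is nonzero and has total degree at most $2D$. By (F1), the components of the variety defined by these equations in $\mathbb K^{n'}$ have total degree at most $(2D)^{n'-1}$.

Suppose a component contains the vectors of two different solutions. Then all coordinates are nonconstant on it. Consecutive coordinates are algebraically dependent, so the component is a curve. Thus a component of degree $e$ accounts for at most $eQ^g$ solutions. Sum over the components. ∎

The next lemma is the main step. It is where we need $n$ to be a power of two.

**Lemma 2.** *Let $h\in\{1,2,4,\dots,n/2\}$, and let $A\subset\mathbb F_N$ have $|A|>(2D)^nN^{1/(2h)}$. Let $Z\subset\mathbb K^n$ be an irreducible variety containing $\iota(A)$. Then all but at most $s$ elements $y\in\mathbb F_N$ have both of the following properties.*

1. *$\Phi_y$ is not constant on $Z$.*
2. *At most $h$ elements $y'\in\mathbb F_N$, including $y$, satisfy $\Phi_{y'}=\Phi_y$ on $Z$.*

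*Proof.* By (F2), there is an irreducible curve in $Z$ that contains $\iota(A)$. All coordinates are nonconstant on it, so every $\Phi_y$ is a nonzero rational function there. Identities on $Z$ restrict to this curve. It therefore suffices to prove the lemma on its smooth projective model.

Let $d$ be the largest degree of the functions $X_j$. A cyclic shift of the indices replaces $A$ and $y$ by Frobenius conjugates, and possibly inverts all the $\Phi_y$. So we may assume that $X_0$ has degree $d$.

For $\alpha\in\mathbb K\cup\{\infty\}$, let $\Delta_j(\alpha)$ be the fiber of $X_j$ over $\alpha$, viewed as an effective divisor. For fixed $j$, these divisors have disjoint supports and degree at most $d$. Define
$$w_j(\alpha,\beta)=\deg\min\big(\Delta_0(\alpha),\Delta_j(\beta)\big).$$
Call $(\alpha,\beta)$ *$j$-heavy* if $w_j(\alpha,\beta)\ge2d/D$. Let $J$ be the set of multiples of $n/h$ modulo $n$. It has $h$ elements, all even.

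*Step 1: there are few heavy pairs.* Let $j\notin J$. Then $\gcd(j,n)\le n/(2h)$. By Lemma 1 and the size of $A$, the function $F(X_0,X_j)$ is nonzero for every nonzero $F$ of degree at most $D$ in each variable.

Suppose that $D^2+1$ pairs in $\mathbb K^2$ are $j$-heavy. Since $D^2+1<(D+1)^2$, some such $F$ vanishes at all of them. If $F(\alpha,\beta)=0$, then the zero divisor of $F(X_0,X_j)$ is at least $\min(\Delta_0(\alpha),\Delta_j(\beta))$. Different pairs give disjoint supports. So $F(X_0,X_j)$ has at least $(D^2+1)\,2d/D>2Dd$ zeros, counted with multiplicity. It has at most $2Dd$ poles, which is a contradiction. Hence at most $D^2$ pairs in $\mathbb K^2$ are $j$-heavy.

For every $j$, we also have $\sum_\alpha w_j(\alpha,\infty)\le d$. So at most $D/2$ pairs $(\alpha,\infty)$ are $j$-heavy.

Discard $y$ if $y_0$ is the first entry of a heavy pair of either kind. This discards at most $n(D^2+D/2)\le s$ elements. Fix a remaining $y$. Below we use the following property of effective divisors: if $\Delta\le\sum_i\Delta'_i$, then $\deg\Delta\le\sum_i\deg\min(\Delta,\Delta'_i)$.

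*Step 2: property 1.* If $\Phi_y$ is constant, its divisor is zero, and so
$$\Delta_0(y_0)\le\sum_{j\text{ odd}}\Delta_j(y_j)+\sum_{j\text{ even}}\Delta_j(\infty).$$
None of the $n$ corresponding pairs is heavy. This gives $d<2nd/D=d/n$, a contradiction.

*Step 3: property 2.* If $\Phi_{y'}=\Phi_y$, the fibers over $\infty$ cancel when we compare divisors. Hence
$$\Delta_0(y_0)\le\sum_{j\text{ even}}\Delta_j(y'_j)+\sum_{j\text{ odd}}\Delta_j(y_j).$$
Each term with $j\notin J$ contributes less than $2d/D$. Therefore
$$\sum_{j\in J}w_j(y_0,y'_j)>d(1-1/n).$$
For fixed $j$, distinct $y'$ have distinct $y'_j$, so $\sum_{y'}w_j(y_0,y'_j)\le d$. The number of $y'$ with $\Phi_{y'}=\Phi_y$ is thus less than $h/(1-1/n)\le h+1$. ∎

We now turn Lemma 2 into a counting statement. Fix $T\subset\mathbb F_N$ and $C\subset G$. For $x\notin T$, call $y\in T$ *$h$-fresh for $x$* if

- $\phi(x-y)\notin C$, and
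- at most $h$ elements $y'\in T$, including $y$, satisfy $\phi(x-y')=\phi(x-y)$.

Say that $x$ is *generic* if every $y\in T$ is $1$-fresh for $x$. Say that $x$ has *type $h$* if all but at most $s$ elements of $T$ are $h$-fresh for $x$.

**Lemma 3.** *Let $T\neq\emptyset$, $M\ge|T|^2+|T||C|$ and $\Lambda=2(2DMn)^n$.*

1. *At most $MnQ^{n-1}$ elements $x\notin T$ are not generic.*
2. *For each $h\in\{1,2,4,\dots,n/2\}$, at most $\Lambda N^{1/(2h)}$ elements $x\notin T$ do not have type $h$.*

*Proof.* Let $\mathcal P$ consist of the polynomials
$$\Phi_y^+-\zeta\Phi_y^-\quad(y\in T,\ \zeta\in C),\qquad\Phi_y^+\Phi_{y'}^--\Phi_{y'}^+\Phi_y^-\quad(y,y'\in T,\ y\ne y').$$
There are at most $M$ of them. They have degree at most $n$, and they are nonzero by unique factorization. If $x$ is not generic, one of them vanishes at $\iota(x)$. This proves part 1.

For part 2, let $\mathcal Z_0=\{\mathbb K^n\}$. Let $\mathcal Z_{i+1}$ consist of the components of $Z\cap\{f=0\}$, where $Z\in\mathcal Z_i$ and $f\in\mathcal P$ does not vanish identically on $Z$. By (F1), $\mathcal Z_i$ has total degree at most $(Mn)^i$, and $\mathcal Z_{n+1}$ is empty. So there are at most $2(Mn)^n$ varieties in all.

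For each $x\notin T$, one of these varieties contains $\iota(x)$ and has the following property: every $f\in\mathcal P$ that vanishes at $\iota(x)$ vanishes identically on it. To find it, start from $\mathbb K^n$. While some $f$ violates the property, intersect with $\{f=0\}$ and pass to a component through $\iota(x)$. Assign $x$ to the resulting variety.

Suppose that more than $(2D)^nN^{1/(2h)}$ elements are assigned to $Z$, and let $x$ be one of them. If $\phi(x-y)\in C$, then $\Phi_y$ is constant on $Z$. If $\phi(x-y)=\phi(x-y')$, then $\Phi_y=\Phi_{y'}$ on $Z$. By Lemma 2, $x$ has type $h$. The remaining varieties receive at most $\Lambda N^{1/(2h)}$ elements in total. ∎

## Appendix D: Proof of Theorem 2, Part 2

Implied constants depend only on $n$, and $Q$ is large. Put
$$\rho=N^c=Q^{1/(2s)},\qquad\tau=\lceil\rho^2\rceil,\qquad k=\lceil\rho^4\rceil,\qquad M=2k\tau^2 .$$
Then $r\le\rho$ and $M=O(\rho^8)$. The quantity $\Lambda$ of Lemma 3 is $O(\rho^{8n})$.

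Choose the labels $\omega(\zeta)$ independently and uniformly from $[r]$. We impose balance at the end.

Fix a set $\mathcal T$ of $\eta\le\tau$ parts, and let $T$ be the set of their first coordinates. For $y\in T$, let $\pi_y$ be the fraction of $i\in[r]$ with $(y,i)\notin\mathcal T$. Since $1-j/r\le(1-1/r)^j$,
$$\prod_{y\in T}\pi_y\le\pi:=(1-1/r)^\eta .$$
Let $W$ be the number of workers $x\notin T$ that miss $\mathcal T$. If some $\pi_y$ is zero, then $W=0$. So assume that every $\pi_y\ge1/r$.

**Step 1: a conditional first moment.** Condition on arbitrary labels on a set $C\subset G$ with $|C|\le k\tau$. A generic worker misses $\mathcal T$ with probability at most $\pi$.

Let $x$ have type $h$. Group its $h$-fresh elements $y$ by the value $\phi(x-y)$. Each group has at most $h$ members and its own independent label. That label avoids the parts belonging to the group with probability at most $\min_y\pi_y\le\prod_y\pi_y^{1/h}$, where $y$ ranges over the group. At most $s$ elements of $T$ are not $h$-fresh. So $x$ misses $\mathcal T$ with probability at most $(r^s\pi)^{1/h}$.

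Classify the nongeneric workers by their least type in $\{1,2,4,\dots,n/2\}$. A worker of least type $h\ge2$ does not have type $h/2$, so by Lemma 3 there are at most $\Lambda N^{1/h}$ of them. At most $\Lambda Q$ workers have none of these types. Hence
$$\mathbb E\big[W\mid\omega|_C\big]\le N\pi+MnQ^{n-1}r^s\pi+\Lambda\sum_{h=2,4,\dots,n/2}(Nr^s\pi)^{1/h}+\Lambda Q .$$

The second term is $N\pi\cdot O(\rho^{8-s})\le N\pi/\rho$. Since $z^{1/h}\le1+\sqrt z$ for $h\ge2$, the third term is at most
$$n\Lambda+n\Lambda\sqrt{Nr^s\pi}\ \le\ n\Lambda+N\pi/\rho+\rho n^2\Lambda^2r^s .$$
Here $\rho n^2\Lambda^2r^s=O(\rho^{1+16n+s})=o(Q)$ and $\Lambda Q=o(Q^{3/2})$. Therefore
$$\mathbb E\big[W\mid\omega|_C\big]\le\Gamma:=(1+2/\rho)N\pi+Q^{3/2}. \tag{7}$$

**Step 2: a high moment.** Expand $\mathbb EW^k$ as a sum over $k$-tuples of workers outside $T$. For any $j<k$ given workers, the event that all of them miss $\mathcal T$ is determined by the labels on a fixed set of at most $j\tau$ elements of $G$. Condition on those labels and sum over the next worker using (7). Induction gives $\mathbb EW^k\le\Gamma^k$. By Markov's inequality,
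$$\Pr\big[W>(1+1/\rho)\Gamma\big]\le(1+1/\rho)^{-k}\le e^{-\rho^3/2}.$$

**Step 3: union bound and balance.** There are at most $(rN+1)^\tau=e^{O(\rho^2\ln\rho)}$ sets $\mathcal T$ of size at most $\tau$. So the probability that some set has $W>(1+1/\rho)\Gamma$ is at most $e^{-\rho^3/4}$.

The balanced frequency vector is the most likely of at most $(Q+2)^r$ frequency vectors. So $\omega$ is balanced with probability at least $(Q+2)^{-r}=e^{-O(\rho\ln\rho)}$, which exceeds $e^{-\rho^3/4}$. Thus some balanced labeling has $W\le(1+1/\rho)\Gamma$ for every such $\mathcal T$.

Adding the at most $\tau$ workers in $T$, we obtain
$$U(\eta)\le(1+4/\rho)N(1-1/r)^\eta+2Q^{3/2}+\tau\qquad(\eta\le\tau).$$
For $\eta>\tau$, we have $N(1-1/r)^\tau\le Ne^{-\rho}\le1$, and so
$$U(\eta)\le U(\tau)\le3+2Q^{3/2}+\tau .$$
Since $3+2Q^{3/2}+\tau\le Q^2=N^{2/n}$, both cases give (6). ∎
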